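\documentclass{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\1}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ent}{\mathcal E}
\newcommand{\avg}[1]{\langle #1 \rangle_M}

\title{The critical gain of KL-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when KL-learning with a constant gain $\gamma$ continues to work as the number $n$ of states grows. For dense, doubly stochastic uncontrolled dynamics and bounded costs there is a sharp threshold. Let $I^*$ be the Kullback-Leibler divergence per step of the optimal dynamics from the uncontrolled dynamics, and $\Ent(\gamma)$ the entropy of the geometric distribution with parameter $\gamma$. If $I^* < \Ent(\gamma)$, the error in the eigenvalue vanishes as $n \to \infty$ and the learned policy has bounded excess cost. If $I^* > \Ent(\gamma)$, the error persists, a single state carries a positive fraction of the iterate, and the excess cost is of order $\ln n$. The associated ODE is stable in both cases. We also find the exact fluctuation exponent in a range of gains below the threshold.
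\end{abstract}

\maketitle

\section{Introduction}

Reinforcement learning algorithms are often analysed with a stepsize that tends to zero, and then run with one that does not. \emph{KL-learning}, introduced by Bierkens and Kappen \cite{bk}, is an example. It solves an ergodic Kullback-Leibler control problem \cite{todorov} by estimating the Perron eigenvector $z^*$ and eigenvalue $\lambda^*$ of a nonnegative matrix from a single trajectory. In \cite{bk} the algorithm is stated and tested with a constant gain $\gamma$. The analysis uses a decreasing gain, and it is remarked that a constant one makes the iterates oscillate in a band around the solution.

Suppose that we keep the gain and move on to larger and larger problems. Does the band shrink? The estimate of $\lambda^*$ is the sum of the $n$ components of the iterate, so we may hope that their errors average out. We show that this happens when
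\begin{equation} \label{eq:threshold}
I^* < \Ent(\gamma) := - \ln \gamma - \frac{1-\gamma}{\gamma} \ln (1-\gamma),
\end{equation}
and fails when the inequality is reversed (Theorem~\ref{thm:critical}). Here $I^*$ is the control effort of the optimal policy in nats per step. Thus a gain $\gamma$ can learn a policy that uses up to about $\ln(\e/\gamma)$ nats per step. Beyond that point the iterate \emph{condenses} on few states, although every component of $z^*$ is of order $1/n$.

Later work on the matrices arising in \cite{bk} concerns the stability of the mean ODE, which for related problems can fail \cite{br, az}. We work in a setting where the ODE is stable, so that any failure is due to the gain. The theory of constant stepsizes \cite{huo, zhangxie} describes the stationary iterates when the stepsize is small. The stepsize condition of \cite{huo}, for instance, involves the contraction rate of the mean drift, which here is of order $1/n$. Heavy tails caused by a large stepsize are known for stochastic gradient descent \cite{gsz}. We know of no earlier result that identifies a critical gain for KL-learning or Z-learning.

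The mechanism behind \eqref{eq:threshold} is classical. Comparing an entropy with a moment of random weights gives the Kahane-Peyri\`ere criterion for cascades \cite{kp, dl} and the freezing point of polymers on trees \cite{ds}. Condensation and Pareto tails appear in the same way in models of wealth exchange \cite{bm, mt}. From this literature we borrow the use of $s$-th moments with $s$ close to $1$, and the passage from fractional moments to localization \cite{csy}. Those models are linear, with independent weights. In KL-learning the weights are the entries of an arbitrary matrix, read along one Markov trajectory, and each is divided by the current total mass. This feedback fluctuates at order one in a condensed state, and could conceivably sustain such a state below the threshold. Lemma~\ref{lem:dispersal} is the step that excludes this.

The control problem is described in Section~\ref{sec:control}. In Section~\ref{sec:algorithm} the algorithm is rewritten as a splitting process and \eqref{eq:threshold} is motivated. Section~\ref{sec:drift} contains drift estimates, from which the main results are derived in Section~\ref{sec:analysis}. An example and a discussion follow in Sections~\ref{sec:example} and~\ref{sec:discussion}.

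\section{Kullback-Leibler control on a large state space}
\label{sec:control}

Let $q = [q_{ij}]$ be the uncontrolled dynamics on $S = \{1, \dots, n\}$, $n \geq 2$, let $c(j|i)$ be the transition costs and let $\beta > 0$. The average cost of a transition matrix $p$ with invariant distribution $\pi$ is
\[ \rho(p) = \sum_{i,j} \pi_i p_{ij} \left( c(j|i) + \frac 1 \beta \ln \frac{p_{ij}}{q_{ij}} \right). \]
Write $w_{ij} = \exp(-\beta c(j|i))$ and $H = [q_{ij} w_{ij}]$, and let $\|\cdot\|$ denote the $\ell^1$ norm. Let $Hz^* = \lambda^* z^*$ with $z^* > 0$ and $\|z^*\| = \lambda^*$. Every $z > 0$ defines a policy $p^z_{ij} = H_{ij} z_j / (Hz)_i$. The optimal policy is $p^* = p^{z^*}$, and $\rho(p^*) = -\beta^{-1} \ln \lambda^*$ \cite[Section 2]{bk}. With $\pi^*$ the invariant distribution of $p^*$, we define the \emph{control effort} and the \emph{excess cost} by
\[ I^* = \sum_{i,j} \pi_i^* p^*_{ij} \ln \frac{p^*_{ij}}{q_{ij}}, \qquad R(z) = \beta \left( \rho(p^z) - \rho(p^*) \right). \]

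\subsection{Hypothesis}
\label{hyp}
Throughout, $A \geq 2$ and $\gamma \in (0,1)$ are fixed, and
\begin{itemize}
\item[(i)] $q$ is doubly stochastic, with $1/A \leq n q_{ij} \leq A$ for all $i,j$;
\item[(ii)] $1/A \leq w_{ij} \leq A$ for all $i,j$.
\end{itemize}

The letters $c$ (without arguments) and $C$ denote positive constants that may change from line to line. These constants, the threshold $n_0$, and the constants in $O(\cdot)$ depend only on $A$, $\gamma$ and the numerical parameters of the statement at hand. They never depend on $n$, $q$ or the costs.

We will use Doeblin's estimate: a stochastic matrix with all entries at least $a/n$ contracts $\max f - \min f$ by a factor $1-a$.

For $s \in [\frac 1 2, 2]$ let $\Lambda(s)$ be the Perron eigenvalue of $H_s = [q_{ij} w_{ij}^s]$. It describes the same control problem with $\beta$ replaced by $s\beta$, and $\Lambda(1) = \lambda^*$. The entries of $nH_s$ lie in $[A^{-3}, A^3]$. Hence $c \leq \Lambda(s) \leq C$, and any two entries of a left or right Perron vector of $H_s$ have ratio at most $A^6$. Define
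\[ \psi(s,r) = (1-\gamma)^s + (\gamma r)^s \frac{\Lambda(s)}{\Lambda(1)^s} - 1, \qquad \psi(s) = \psi(s,1). \]

\subsection{Lemma}
\label{lem:psi}
On $[\frac 1 2, 2]$ we have $\psi'' \geq c$ and
\[ \psi(s) = \gamma (s-1) \left( I^* - \Ent(\gamma) \right) + O\left((s-1)^2\right). \]

\emph{Proof.} By H\"older's inequality $\Lambda(s) = \lim_m (\1^T H_s^m \1)^{1/m}$ is log-convex \cite{kingman}. So $\psi(s) - (1-\gamma)^s$ is convex, which gives the first claim.

The numbers $a_{ij} = \ln (p^*_{ij}/q_{ij}) = \ln (w_{ij} z_j^* / (\lambda^* z_i^*))$ are $O(1)$. By Doeblin's estimate for $p^*$, the Poisson equation $\sum_j p^*_{ij} (a_{ij} + v_j - v_i) = I^*$, $i \in S$, has a solution with $\|v\|_\infty \leq C$. The matrix with entries $p^*_{ij} \exp((s-1)(a_{ij} + v_j - v_i))$ is diagonally similar to $H_s / \Lambda(1)^s$. All of its row sums, and hence its spectral radius, equal $1 + (s-1) I^* + O((s-1)^2)$. Now expand $\gamma^s$ and $(1-\gamma)^s$ around $s = 1$. \qed

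\subsection{Lemma (excess cost)}
\label{lem:cost}
Let $z > 0$, $u = z / \|z\|$ and $s \in (1,2]$. Then
\[ c \, (\max_j u_j) \ln n - C \ \leq \ R(z) \ \leq \ C + \min \Big\{ \ln n, \ \frac 1 {s-1} \ln \Big( n^{s-1} \sum_j u_j^s \Big) \Big\}. \]

\emph{Proof.} We have $n (Hu)_i \in [A^{-2}, A^2]$. So $p^z_{ij}$, and therefore the invariant probability $\pi_j$ of $p^z$, lie in $[A^{-4} u_j, A^4 u_j]$. Moreover
\[ R(z) = \ln \lambda^* + \sum_{i,j} \pi_i p^z_{ij} \ln \frac{u_j}{(Hu)_i} = \sum_j \pi_j \ln (n u_j) + O(1). \]
The upper bounds follow from $u_j \leq 1$ and from Jensen's inequality. Since $t \ln t \geq -1$, each term of the last sum is at least $-A^4/n$, and the term with the largest $u_j$ is at least $A^{-4} (u_j \ln n - 1)$. \qed

\section{KL-learning with a constant gain}
\label{sec:algorithm}

Let $(x_k)$ be a Markov chain with transition matrix $q$ and any initial state, and let $e_i$ be the $i$-th unit vector. Algorithm 1 of \cite{bk} starts from $z_0 = \frac 1 n \1$ and iterates
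\begin{equation} \label{eq:algorithm}
z_{k+1} = z_k + \gamma \left( \frac{w_{x_k x_{k+1}}}{\lambda_k} z_k(x_{k+1}) - z_k(x_k) \right) e_{x_k}, \qquad \lambda_k = \|z_k\|.
\end{equation}
At time $k$ it is already known that the component $x_k$ is about to be discounted. It is convenient to apply this discount in advance, by putting
\[ y_k = z_k - \gamma z_k(x_k) e_{x_k}, \qquad \mbox{so that} \qquad \lambda_k = \|y_k\| + \frac{\gamma}{1-\gamma} y_k(x_k). \]
We call $y_k(j)$ the \emph{mass} of state $j$.

\subsection{Lemma (splitting)}
\label{lem:split}
If $(x_k, x_{k+1}) = (i,j)$, then
\begin{equation} \label{eq:split}
y_{k+1} = y_k + \gamma y_k(j) \left( \frac{w_{ij}}{\lambda_k} e_i - e_j \right).
\end{equation}
The convex set $K = \{ y > 0 : (1-\gamma)^2 / A \leq \|y\| \leq 2A \}$ contains $y_0$ and is invariant under \eqref{eq:split}.

\emph{Proof.} If $j \neq i$, then $z_{k+1} = y_k + \gamma w_{ij} y_k(j) e_i / \lambda_k$, and discounting component $j$ gives \eqref{eq:split}. If $j = i$, then \eqref{eq:algorithm} multiplies component $i$ by $1 + \gamma(w_{ii}/\lambda_k - 1)$, and so does \eqref{eq:split}.

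Positivity is clearly preserved, and $\|y_{k+1}\| = \|y_k\| + \gamma y_k(j) (w_{ij}/\lambda_k - 1)$. If $\lambda_k \leq 1/A$ the norm does not decrease. Otherwise $\|y_{k+1}\| \geq (1-\gamma) \|y_k\| \geq (1-\gamma)^2 \lambda_k \geq (1-\gamma)^2/A$. If $\lambda_k \geq A$ the norm does not increase. Otherwise $\|y_{k+1}\| \leq \lambda_k + \gamma A \leq 2A$. \qed

In particular, no projection step is needed to keep $\lambda_k$ away from zero.

\subsection{Heuristic motivation}
By \eqref{eq:split}, a visit to $j$ splits its mass $m$ into a piece $(1-\gamma) m$ that stays and a piece $\gamma w_{ij} m / \lambda$ that moves to the previous state. Suppose that $\lambda \approx \lambda^*$, and follow a typical unit of mass. It stays for a geometric number of visits, with mean $(1-\gamma)/\gamma$, and then moves. In the long run its moves follow the optimal chain backwards, and along that chain $\ln (w_{ij}/\lambda^*)$ has mean $I^*$. So the logarithm of the size of its piece changes per move by
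\[ \frac{1-\gamma}{\gamma} \ln (1-\gamma) + \ln \gamma + I^* = I^* - \Ent(\gamma) \]
on average. When this is negative, pieces shrink until they merge at size about $1/n$. When it is positive, they grow until they are comparable to $\lambda$ itself. The proofs below do not rely on this picture.

\section{Drift estimates}
\label{sec:drift}

In this section the Markov chain $(y_k, x_k)$ may start anywhere in $K \times S$. Let $\E_k$ denote expectation given the past up to time $k$, and put
\[ D_k F = n \, \E_k [ F(y_{k+1}) - F(y_k) ], \qquad r(y) = \frac{\lambda^*}{\|y\|}, \qquad \sigma = 1 - \frac 1 A, \qquad \delta_k = \frac 1 n + \sigma^k. \]
By \eqref{eq:split}, both $\|y_{k+1} - y_k\|$ and $y_{k+1}(x_{k+1})$ are at most $C y_k(x_{k+1})$. Together with $q_{ij} \leq A/n$ and Jensen's inequality this gives, for $0 < t \leq 1$,
\begin{equation} \label{eq:onestep}
\E_k \|y_{k+1} - y_k\| \leq \frac C n, \qquad \E \, y_k(x_k)^t \leq C (n^{-t} + \sigma^k),
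\end{equation}
where the term $\sigma^k$ is needed only for $k = 0$.

We call $b : K \times S \to \reals$ \emph{slow} if $|b| \leq C$ and $\E_k \max_i |b(y_{k+1}, i) - b(y_k, i)| \leq C/n$. By \eqref{eq:onestep}, a bounded function that is $C$-Lipschitz in $y$ is slow. Sums and products of slow functions are slow. We write $\overline b(y) = \frac 1 n \sum_i b(y,i)$. The next lemma is the usual averaging argument \cite{ky}, in a form that is uniform in $n$.

\subsection{Lemma (averaging)}
\label{lem:averaging}
If $b$ is slow, then $| \E \, b(y_k, x_k) - \E \, \overline b(y_k) | \leq C \delta_k$.

\emph{Proof.} Let $b_t(y, \cdot) = q^t (b(y, \cdot) - \overline b(y) \1)$. The matrix $q$ preserves the vectors with mean zero. On these it acts as $q - \frac 1 {An} \1 \1^T$, which is nonnegative with row sums $\sigma$. Hence $|b_t| \leq C \sigma^t$, and
\[ \E \, b_t(y_{m+1}, x_{m+1}) = \E \, b_t(y_m, x_{m+1}) + O(\sigma^t/n) = \E \, b_{t+1}(y_m, x_m) + O(\sigma^t/n). \]
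Applying this $k$ times gives $\E \, b_0(y_k, x_k) = \E \, b_k(y_0, x_0) + O(1/n)$. \qed

Let $g$ be the left Perron vector of $H_s$ with largest entry $1$, so that $c \leq g_i \leq 1$. Define
\[ V_s(y) = \sum_i g_i y_i^s, \qquad b_s(y,i) = n \sum_j q_{ij} y_j^s \left[ g_i \left( \frac{\gamma w_{ij}}{\|y\|} \right)^s - g_j \left( 1 - (1-\gamma)^s \right) \right]. \]
Then $|b_s| \leq C V_s$. Since $g^T H_s = \Lambda(s) g^T$ and the columns of $q$ sum to one,
\begin{equation} \label{eq:meandrift}
\overline b_s = \psi(s, r) V_s.
\end{equation}

\subsection{Lemma (moments)}
\label{lem:moments}
\begin{itemize}
\item[(a)] For $s \in [\frac 1 2, 1)$ the function $b_s/V_s$ is slow, and $D_k \ln V_s \leq b_s(y_k, x_k) / V_s(y_k)$.
\item[(b)] For $s \in (1,2]$ the function $b_s$ is slow, and
$- C y_k(x_k) \leq D_k V_s - b_s(y_k, x_k) \leq C y_k(x_k)^{s-1}$.
\end{itemize}

\emph{Proof.} Consider a step from $i$ to $j$, and drop the index $k$. Let $a = \gamma w_{ij} y_j / \lambda$. Let $t = y_i$ if $j \neq i$, and $t = (1-\gamma) y_i$ if $j = i$. By \eqref{eq:split} the increment of $V_s$ is
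\[ g_i a^s - g_j \left(1 - (1-\gamma)^s\right) y_j^s + g_i \left[ (t+a)^s - t^s - a^s \right]. \]
Multiply the first two terms by $n q_{ij}$ and sum over $j$. The result is $b_s(y,i)$ with $\lambda$ in place of $\|y\|$. Recall that $0 \leq \lambda - \|y\| \leq C y_i$.

(a) The bracket is nonpositive, so $D_k V_s \leq b_s$, and the inequality follows from concavity of the logarithm. The function $b_s/V_s$ is an average of bounded Lipschitz functions of $\|y\|$, with weights $g_l y_l^s / V_s$. A step to $j$ changes the vector $(g_l y_l^s)_l$ by at most $C y_j^s$ in norm. So it changes the vector of weights by at most $C y_j^s / V_s(y)$, which has conditional expectation at most $C/n$.

(b) The bracket equals $s \int_0^a ((t+u)^{s-1} - u^{s-1}) \, du$, and so lies between $0$ and $s a t^{s-1} \leq C y_j y_i^{s-1}$. This gives both inequalities. Finally $b_s$ is bounded and Lipschitz on $K$. \qed

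The mean ODE of the algorithm is, up to a time change, $\dot y = G(y) := \gamma (H/\|y\| - I) y$. We need a Lyapunov function for it whose derivatives are bounded uniformly in $n$.

\subsection{Lemma (Lyapunov function)}
\label{lem:lyapunov}
Let $f \in \reals^n$ with $\|f\|_\infty \leq 1$. There are a $C$-Lipschitz function $Y : K \to [0,C]$ and a slow function $b$ such that $\overline b = \nabla Y \cdot G \leq -cY$ and
\begin{align}
(r-1)^2 + (f^T(y - z^*))^2 & \leq C Y, \label{eq:Ycontrols} \\
D_k Y & \leq b(y_k, x_k) + C \|y_k\|_2^2 + C y_k(x_k). \label{eq:Ydrift}
\end{align}
Consequently
\begin{equation} \label{eq:Ymean}
n \, \E [ Y(y_{k+1}) - Y(y_k) ] \leq - c \, \E \, Y(y_k) + C \, \E \|y_k\|_2^2 + C \delta_k.
\end{equation}

\emph{Proof.} Let $\widehat H = H/\lambda^*$, and let $\ell$ satisfy $\ell^T \widehat H = \ell^T$ and $\ell^T z^* = 1$. Then $c \leq \ell_i \leq C$, so $U = \ell^T y$ satisfies $c \leq U \leq C$ on $K$. The matrix $P_{ji} = \ell_i \widehat H_{ij} / \ell_j$ is stochastic, has entries at least $c/n$, and has invariant distribution $(\ell_i z_i^*)$. Put
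\[ f_m^T = f^T \widehat H^m - (f^T z^*) \ell^T, \qquad m \geq 0, \]
and define $\1_m$ in the same way from $\1$. The $j$-th entry of $f^T \widehat H^m$ is $\ell_j (P^m (f/\ell))_j$. By Doeblin's estimate, $\|f_m\|_\infty + \|\1_m\|_\infty \leq C \tau^m$ with $\tau = 1 - c$. The quadratic form
\[ Q(v) = \sum_{m \geq 0} \tau^{-m} \left[ (f_m^T v)^2 + (\1_m^T v)^2 \right] \]
therefore satisfies $Q(v) \leq C \|v\|^2$ and $Q(\widehat H v) \leq \tau Q(v)$.

We have $G = \gamma (r \widehat H - I) y$ and $\nabla U \cdot G = \gamma (r-1) U$. Writing $Q(\cdot, \cdot)$ for the bilinear form, the Cauchy-Schwarz inequality gives
\[ \nabla (Q/U^2) \cdot G = 2 \gamma r \, \frac{Q(y, \widehat H y) - Q(y)}{U^2} \leq - 2 \gamma r (1 - \sqrt \tau) \frac{Q}{U^2}. \]
Next, $r - 1 = (\lambda^* (1-U) - \1_0^T y)/\|y\|$, so that
\[ \nabla (U-1)^2 \cdot G = 2 \gamma U (U-1)(r-1) \leq - c (U-1)^2 + C Q. \]
Take $Y = (U-1)^2 + B Q/U^2$, with a constant $B$ so large that $\nabla Y \cdot G \leq -cY$. The formula for $r-1$ and the identity $f^T(y - z^*) = f_0^T y + (U-1) f^T z^*$ give \eqref{eq:Ycontrols}.

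On $K$ the first two derivatives of $Y$ are bounded by $C$ with respect to the $\ell^1$ norm. Hence
\[ b(y,i) = n \gamma \sum_j q_{ij} y_j \, \nabla Y(y) \cdot \left( \frac{w_{ij}}{\|y\|} e_i - e_j \right) \]
is bounded and Lipschitz, with average $\nabla Y \cdot G$. Taylor's formula and \eqref{eq:split} give \eqref{eq:Ydrift}. Lemma~\ref{lem:averaging} and \eqref{eq:onestep} then give \eqref{eq:Ymean}. \qed

\section{Analysis of the transition}
\label{sec:analysis}

We return to the algorithm \eqref{eq:algorithm} with $z_0 = \frac 1 n \1$. For this initial condition \eqref{eq:onestep} gives, for all $k \geq 0$,
\begin{equation} \label{eq:zy}
y_k \leq z_k \leq C y_k, \qquad \|z_k - y_k\| \leq C, \qquad \E \|z_k - y_k\| \leq C/n.
\end{equation}
Time averages are denoted by $\avg{X_k} = \frac 1 M \sum_{k=0}^{M-1} \E X_k$.

The function $\Ent$ decreases from $\infty$ to $0$ on $(0,1)$, because $\Ent'(\gamma) = \gamma^{-2} \ln (1-\gamma)$. So if $I^* > 0$, there is a unique \emph{critical gain} $\gamma_c$ with $\Ent(\gamma_c) = I^*$, and \eqref{eq:threshold} says that $\gamma < \gamma_c$.

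\subsection{Theorem (critical gain)}
\label{thm:critical}
Assume Hypothesis~\ref{hyp} and let $\eta > 0$.
\begin{itemize}
\item[(a)] If $I^* \leq \Ent(\gamma) - \eta$, then for all $k \geq C n \ln n$,
\[ \E (\lambda_k - \lambda^*)^2 + \| \E z_k - z^* \| + \E \max_i z_k(i) \leq C n^{-c}, \qquad \E R(z_k) \leq C. \]
\item[(b)] If $I^* \geq \Ent(\gamma) + \eta$ and $n \geq n_0$, then for all $M \geq C n \ln n$,
\[ \avg{\lambda^*/\lambda_k} \geq 1 + c, \qquad \avg{(\lambda_k - \lambda^*)^2} \geq c, \qquad \avg{\max_i z_k(i)} \geq c, \]
and $c \ln n \leq \avg{R(z_k)} \leq \ln n + C$.
\end{itemize}

\emph{Proof.} (a) By Lemma~\ref{lem:psi} there is an $s \in (1,2]$, depending only on $A$, $\gamma$ and $\eta$, with $\psi(s) \leq -c$. We apply Theorem~\ref{thm:bandwidth} (a) below, whose right hand side is at most $C n^{1-s}$ for $k \geq C n \ln n$. The choices $f = \1$ and $f = \mathrm{sign} (\E z_k - z^*)$ bound the first two terms. The bound $\E \sum_i z_k(i)^s \leq C n^{1-s}$ controls the maximum. By Lemma~\ref{lem:cost} and Jensen's inequality it also controls the excess cost.

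(b) Now Lemma~\ref{lem:psi} provides an $s \in [\frac 1 2, 1)$ with $\psi(s) \leq -c$. On $K$ we have $c \leq V_s \leq Cn$. Sum the inequality of Lemma~\ref{lem:moments} (a) over $k < M$, and use Lemma~\ref{lem:averaging} and \eqref{eq:meandrift}. This gives
\[ \avg{\psi(s, r(y_k))} \geq - C \left( \frac{n \ln n}{M} + \frac 1 n \right). \]
By concavity in $r$ we have $\psi(s,r) \leq \psi(s) + B(r-1)$, where $B = s \gamma^s \Lambda(s)/\Lambda(1)^s \in (0,C]$. For $n$ and $M$ as stated it follows that $\avg{r(y_k) - 1} \geq c$. By \eqref{eq:zy} this is the first claim, and the first claim implies the second.

By \eqref{eq:Ycontrols}, with $f = \1$, we also have $\avg{Y(y_k)} \geq c$. Summing \eqref{eq:Ymean} gives
\[ \avg{Y(y_k)} \leq C \avg{\|y_k\|_2^2} + C n/M + C/n. \]
Hence $\avg{\|y_k\|_2^2} \geq c$. The third claim follows because $\|y_k\|_2^2 \leq 2A \max_i z_k(i)$. The last claim then follows from Lemma~\ref{lem:cost}. \qed

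\subsection{Theorem (width of the band)}
\label{thm:bandwidth}
Assume Hypothesis~\ref{hyp}, and let $s \in (1,2]$ and $\eta > 0$.
\begin{itemize}
\item[(a)] If $\psi(s) \leq -\eta$, then for all $k \geq 0$ and all $f$ with $\|f\|_\infty \leq 1$,
\[ \E \left( f^T (z_k - z^*) \right)^2 + \E \sum_i z_k(i)^s \leq C \left( n^{1-s} + \e^{-ck/n} \right). \]
\item[(b)] If $s < 2$, $\psi(s) \geq \eta$, $n \geq n_0$ and $M \geq n^2$, then $\avg{(\lambda_k - \lambda^*)^2} \geq c \, n^{1-s}$.
\end{itemize}

\emph{Proof.} (a) The left hand side is bounded, so we may assume $n \geq n_0$. We first obtain a negative drift near the solution, and then use Lemma~\ref{lem:return} below to return there. This is the drift and small set scheme of \cite{meyntweedie}.

On $K$ we have $\|y\|_2^2 \leq C V_s$. Let $\Psi = V_s + aY$, where the constant $a \in (0,1]$ is so small that $a$ times the middle term of \eqref{eq:Ydrift} is at most $\eta V_s/4$. By Lemmas~\ref{lem:moments} (b) and~\ref{lem:lyapunov}, the slow function $b_\Psi = b_s + ab + \eta V_s/4$ satisfies
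\[ D_k \Psi \leq b_\Psi(y_k, x_k) + C y_k(x_k)^{s-1}, \qquad \overline b_\Psi \leq \left( - \tfrac 3 4 \eta + C \sqrt Y \right) V_s - c a Y. \]
Here we used $|\psi(s,r) - \psi(s)| \leq C |r-1| \leq C \sqrt Y$. So there is a constant $\varepsilon > 0$ such that $\overline b_\Psi \leq -c \Psi$ wherever $\Psi \leq \varepsilon$.

Let $\Theta(t) = \int_0^t (1 - u/\varepsilon)_+ \, du$ and $F = \Theta(\Psi)$. Then $c \Psi \leq F \leq \varepsilon/2$. By concavity $D_k F \leq \Theta'(\Psi(y_k)) D_k \Psi$, and the function $\Theta'(\Psi) b_\Psi$ is slow. Put $m_k = \E F(y_k)$. Lemma~\ref{lem:averaging} and \eqref{eq:onestep} show that, for every initial state,
\begin{equation} \label{eq:local}
n (m_{k+1} - m_k) \leq - c \, \E \left[ \Psi(y_k) \Theta'(\Psi(y_k)) \right] + C (n^{1-s} + \sigma^k).
\end{equation}

Apply Lemma~\ref{lem:return} with $\varepsilon/2$, and let $N = Tn$. Since $\Theta(\varepsilon/2) = 3\varepsilon/8$, every initial state satisfies $\E F(y_N) \leq \varepsilon/2 - \kappa \varepsilon/8$. Choose $\varepsilon_0 < \varepsilon$ with $\Theta(\varepsilon_0) = \varepsilon/2 - \kappa \varepsilon/16$. If $\Psi(y_0) > \varepsilon_0$, then $\E F(y_N) \leq (1 - \kappa/8) F(y_0)$. In any case $\E F(y_N) \leq F(y_0) + C n^{1-s}$, by \eqref{eq:local}. The Markov property now gives, for every $t$,
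\begin{equation} \label{eq:global}
m_{t+N} \leq m_t - c \, \E [ F(y_t) ; \Psi(y_t) > \varepsilon_0 ] + C n^{1-s}.
\end{equation}

By \eqref{eq:local}, the sequence $m$ increases by at most $C n^{1-s}$ over any interval of length at most $2N$. Thus \eqref{eq:global} implies, for $k \leq t < k + N$,
\[ m_{k+2N} \leq m_k - c \, \E [ F(y_t) ; \Psi(y_t) > \varepsilon_0 ] + C n^{1-s}. \]
Since $\Psi \Theta'(\Psi) \geq c F$ where $\Psi \leq \varepsilon_0$, summing \eqref{eq:local} gives
\[ m_{k+2N} \leq m_k - \frac c N \sum_{t=k}^{k+N-1} \E [ F(y_t) ; \Psi(y_t) \leq \varepsilon_0 ] + C n^{1-s}. \]
Average the first of these inequalities over $t$, and take the mean with the second. We find
\[ m_{k+2N} \leq m_k - \frac c N \sum_{t=k}^{k+N-1} m_t + C n^{1-s} \leq m_k - c \, m_{k+2N} + C n^{1-s}. \]
Hence $m_k \leq C(n^{1-s} + \e^{-ck/n})$. The claim follows from $\Psi \leq CF$, \eqref{eq:Ycontrols} and \eqref{eq:zy}.

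(b) We have $V_s \leq C$, and $V_s \geq c n^{1-s}$ by H\"older's inequality. Therefore
\[ \psi(s,r) V_s \geq (\eta - C|r-1|) V_s \geq \tfrac 1 2 \eta V_s - C (r-1)^2 \geq c n^{1-s} - C(r-1)^2. \]
Sum the lower bound of Lemma~\ref{lem:moments} (b) over $k < M$. By Lemma~\ref{lem:averaging}, \eqref{eq:onestep} and \eqref{eq:meandrift},
\[ C n/M \geq c n^{1-s} - C \avg{(r(y_k) - 1)^2} - C/n. \]
Since $n/M \leq 1/n$ and $s < 2$, the claim follows from \eqref{eq:zy} for large $n$. \qed

\subsection{Corollary (fluctuation exponent)}
\label{cor:exponent}
Consider a sequence of problems satisfying Hypothesis~\ref{hyp}, with $n \to \infty$. Suppose that $\alpha_n = \max \{ s \in [1,2] : \psi(s) \leq 0 \}$ converges to some $\alpha < 2$. Then, uniformly in $M \geq n^2$,
\[ \avg{(\lambda_k - \lambda^*)^2} = n^{1 - \alpha + o(1)}. \]
If instead $\psi(2) \leq -\eta < 0$ along the sequence, this average is $O(1/n)$.

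\emph{Proof.} We have $\psi(1) = 0$ and $\psi'' \geq c$. So for large $n$ the value $\psi(s)$ is negative and bounded away from zero for each fixed $s \in (1, \alpha)$, and positive and bounded away from zero for each fixed $s \in (\alpha, 2)$. Apply Theorem~\ref{thm:bandwidth} with $f = \1$. If $\alpha = 1$, the upper bound follows from Lemma~\ref{lem:split}. The last statement is the case $s = 2$ of Theorem~\ref{thm:bandwidth} (a). \qed

It remains to show that a condensed state dissolves with a probability that does not depend on $n$. Splitting the large masses repeatedly is not enough. A piece that moves is multiplied by $\gamma w_{ij}/\lambda$, which exceeds one if the earlier splits have made $\lambda$ small. We therefore steer the chain through transitions whose weights are all nearly equal. Then $\lambda$ adjusts to their common value, after which every split produces two smaller pieces.

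\subsection{Lemma (dispersal)}
\label{lem:dispersal}
For every $\varepsilon > 0$ there are $\kappa > 0$ and $n_0$ such that, for $n \geq n_0$ and every initial state in $K \times S$,
\[ \P \left( \max_i y_k(i) \leq \varepsilon \mbox{ for some } k \leq n \right) \geq \kappa. \]

\emph{Proof.} \emph{Step 1: a prescribed split has positive probability.} Fix $\zeta, \nu, t_0 > 0$. Let $j \in S$, and let $B \subset S$ with $|B| \geq \nu n$. We say that the \emph{move} $(j,B)$ is completed at time $k$ if there is an $i \in B \setminus \{j\}$ with
\begin{equation} \label{eq:move}
y_0(i) \leq \zeta, \qquad \left\| y_k - y_0 - \gamma y_0(j) \left( \frac{w_{ij}}{\|y_0\|} e_i - e_j \right) \right\| \leq \zeta.
\end{equation}
We claim that for large $n$ the move is completed by time $t_0 n$ with probability at least some $\kappa_1 > 0$. Here $\kappa_1$ depends only on $A$, $\gamma$, $\zeta$, $\nu$ and $t_0$.

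Let $\zeta' \leq \zeta$ be small. Let $E_m$ be the event that $x_1, \dots, x_m \neq j$ and $\sum_{l=1}^m y_{l-1}(x_l) \leq \zeta'$. For $m \leq tn$, Markov's inequality gives $\P(E_m) \geq 1 - At - Ct/\zeta'$. Fix $t \leq t_0$ such that this is at least $\frac 1 2$.

All but at most $4A/\zeta' + 1$ states $i$ satisfy $i \neq j$, $y_0(i) \leq \zeta'$ and $y_m(i) \leq \zeta'$. So for large $n$, given the past on $E_m$, the chain next visits such an $i \in B$ and then $j$ with probability at least $\nu/(2A^2 n)$. In that case $\|y_{m+1} - y_0\|$ and $y_{m+1}(i)$ are $O(\zeta')$, so $\lambda_{m+1} = \|y_0\| + O(\zeta')$. By \eqref{eq:split}, condition \eqref{eq:move} then holds at $k = m+2$, provided $\zeta'/\zeta$ is small enough. These events are disjoint for different $m$, because $m+2$ is the first positive time at which $j$ is visited. Summing over $m \leq tn - 2$ proves the claim.

\emph{Step 2: many transitions have nearly the same weight.} Choose $\theta > 0$ such that
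\[ \chi := 1 - (1-\gamma)^2 - \gamma^2 (1+\theta)^4 > 0. \]
Cover $[1/A, A]$ by $J$ intervals $[w, (1+\theta) w]$ with $1/A \leq w \leq A$. Give each pair $(i,j)$ as its \emph{colour} one interval containing $w_{ij}$. For an integer $L \geq 1$ put $\nu = 1/(2JL^J)$. For each colour define $B_0 = S$ and
\[ B_{m+1} = \{ j : (i,j) \mbox{ has this colour for at least } \nu n \mbox{ states } i \in B_m \}. \]
By induction these sets decrease. We claim that $|B_L| \geq \nu n$ for some colour. The argument uses heights, as in the Gallai-Roy theorem.

The \emph{height} of $j$ in a colour is the largest $m \leq L$ with $j \in B_m$. If the claim fails, then at least $n/2$ states have all $J$ heights below $L$. Among them is a set $E$ of at least $n/(2L^J)$ states with the same vector of heights. Take $j \in E$. Some colour occurs for at least $|E|/J \geq \nu n$ pairs $(i,j)$ with $i \in E$. If $m$ is the common height in this colour, then $j \in B_{m+1}$, a contradiction. From now on we fix a colour $[w, (1+\theta)w]$ with $|B_L| \geq \nu n$.

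\emph{Step 3: a bounded number of moves suffices.} We make moves one after another, each starting when the previous one is first completed. The bounds $L_0$, $L_1$, $L_2$ below depend only on $A$, $\gamma$ and $\varepsilon$, as long as $\zeta$ is small enough. So we may put $L = L_1 + L_2 + 1$, and afterwards choose $\zeta \leq \varepsilon/(2L)$ small enough.

First, while some $j \notin B_L$ has mass above $\varepsilon/2$, make the move $(j, B_L)$. Each such move lowers the total mass outside $B_L$ by at least $\gamma \varepsilon/2 - \zeta \geq \gamma \varepsilon/4$. Hence there are at most $L_0 = \lceil 8A/(\gamma \varepsilon) \rceil$ of them.

Then, for $m = 0, 1, \dots, L-1$, proceed as follows. Stop if no mass exceeds $\varepsilon$, and otherwise pick $j$ with $y(j) > \varepsilon$. By induction, every state outside $B_{L-m}$ has mass at most $\varepsilon/2 + m\zeta \leq \varepsilon$, so $j \in B_{L-m}$. Make the move $(j,B)$, where $B$ consists of those $i \in B_{L-m-1}$ for which $(i,j)$ has our colour. States outside $B_{L-m-1}$ gain at most $\zeta$, which continues the induction.

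If such a move takes $y$ to $y'$, then \eqref{eq:move} gives
\[ \|y'\| \geq \|y\| + \frac{\gamma y(j)}{\|y\|} (w - \|y\|) - \zeta, \qquad \mbox{where} \quad \frac{\gamma \varepsilon}{2A} \leq \frac{\gamma y(j)}{\|y\|} \leq 1. \]
Thus $(w - \|y'\|)_+ \leq (1 - \gamma \varepsilon/(2A)) (w - \|y\|)_+ + \zeta$. After a bounded number $L_1$ of moves we therefore always have $\|y\| \geq w/(1+\theta)$, and so $w_{ij}/\|y\| \leq (1+\theta)^2$. The receiving state has mass at most $\zeta$. Hence every later move lowers $\|y\|_2^2$ by at least $\chi \varepsilon^2 - C\zeta \geq \chi \varepsilon^2/2$. There can be at most $L_2 = \lceil 8A^2/(\chi \varepsilon^2) \rceil$ such moves, so the procedure stops.

Finally take $t_0 = 1/(L_0 + L)$. By Step 1 and the strong Markov property, all moves are completed by time $n$ with probability at least $\kappa_1^{L_0 + L}$. \qed

\subsection{Lemma (return)}
\label{lem:return}
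Let $s \in (1,2]$, $\varepsilon > 0$, and let $Y$ be as in Lemma~\ref{lem:lyapunov}. There are an integer $T$ and constants $\kappa \in (0,1]$ and $n_0$ such that, for $n \geq n_0$ and every initial state in $K \times S$,
\[ \P \left( V_s(y_{Tn}) + Y(y_{Tn}) \leq \varepsilon \right) \geq \kappa. \]

\emph{Proof.} Suppose first that $\max_i y_0(i) \leq \varepsilon'$, so that $V_s(y_0) \leq C (\varepsilon')^{s-1}$. We use Lemma~\ref{lem:moments} (b), the bound $|b_s| \leq C V_s$, \eqref{eq:onestep} and Gronwall's inequality. They give, for $k \leq Tn$,
\[ \E V_s(y_k) \leq v := C \e^{CT} \left( (\varepsilon')^{s-1} + n^{1-s} \right). \]
Since $\|y\|_2^2 \leq C V_s$, inequality \eqref{eq:Ymean} then gives $\E Y(y_k) \leq C \e^{-ck/n} + Cv$. Choose first $T$, then $\varepsilon'$, then $n_0$, so that $\E [V_s(y_k) + Y(y_k)] \leq \varepsilon/2$ for $(T-1)n \leq k \leq Tn$. At each such time, $V_s + Y \leq \varepsilon$ with probability at least $\frac 1 2$.

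For a general initial state, apply Lemma~\ref{lem:dispersal} with $\varepsilon'$, and restart the chain at the first time at which no mass exceeds $\varepsilon'$. \qed

\subsection{Remark (Z-learning)}
Z-learning \cite{todorov} is the iteration \eqref{eq:algorithm} with $\lambda_k$ replaced by $1$, started from $\1$ and applied to a problem with $\lambda^* = 1$. Replace $\|y\|$ by $1$ in the definition of $b_s$. Then \eqref{eq:split}, Lemma~\ref{lem:averaging} and Lemma~\ref{lem:moments} (a) hold on the whole positive orthant, with the same proofs. They give $\E \ln V_s(y_k) \leq C \ln n + (\psi(s) + C/n) k/n$ for $s \in [\frac 1 2, 1)$. So if $I^* \geq \Ent(\gamma) + \eta$ and $n \geq n_0$, then
\[ \E \ln \|z_k\| \leq C \ln n - ck/n. \]
Above the critical gain, Z-learning therefore collapses to zero, at a rate per $n$ steps that does not deteriorate with $n$.

\section{Example}
\label{sec:example}

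Take $q_{ij} = 1/n$ and state costs $c(j|i) = c(i)$, as in \cite[Example 2.3]{bk}. Then $\Lambda(s) = \frac 1 n \sum_i \e^{-s \beta c(i)}$, and $I^*$ is the divergence of the Gibbs distribution from the uniform distribution. As for every problem, $\psi(2) < 0$ is equivalent to
\[ \gamma < \gamma_2 := \frac{2}{1 + \Lambda(2)/\Lambda(1)^2}. \]

Suppose that one percent of the states have cost $0$, that the others have cost $1$, and that $\beta = 10$. Then $I^* \approx 4.56$, $\gamma_2 \approx 0.020$ and $\gamma_c \approx 0.028$, whatever the number of states. As $n \to \infty$, the time-averaged mean square error of $\lambda_k$ behaves as follows.
\begin{itemize}
\item[(i)] For $\gamma < \gamma_2$ it is $O(1/n)$.
\item[(ii)] For $\gamma_2 < \gamma < \gamma_c$ it is $n^{1-\alpha+o(1)}$, where $\alpha \in (1,2)$ solves $(1-\gamma)^\alpha + \gamma^\alpha \Lambda(\alpha)/\Lambda(1)^\alpha = 1$.
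\item[(iii)] For $\gamma > \gamma_c$ it is bounded away from zero.
\end{itemize}
The gain $\gamma = 0.05$, used for the gridworld in \cite{bk}, has $\Ent(\gamma) \approx 3.97$. On the present problem it condenses for all large $n$.

\section{Discussion}
\label{sec:discussion}

In the class considered here, the largest usable gain is determined by one number, the control effort of the optimal policy. Since $\Ent(\gamma) = \ln(\e/\gamma) + O(\gamma)$, we have $\gamma_c \sim \e^{1 - I^*}$ for large $I^*$. Every additional nat of control thus costs a factor $\e$ in the gain. Below $\gamma_c$, a constant gain gives a consistent estimate of the optimal average cost on large problems, after $O(n \ln n)$ steps. Above $\gamma_c$, the policy loses of the order of $\ln n$ nats per step. By Lemma~\ref{lem:cost} this is the order of the worst policy of the form $p^z$, whereas the initial policy $p^{z_0}$ loses only $O(1)$.

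Our results have limits. The dynamics are assumed to be dense, so the gridworld itself is not covered. They are also assumed to be doubly stochastic, which is the case where \cite[Proposition 5.10]{bk} shows the ODE to be locally stable for all costs. At $\gamma = \gamma_c$, Corollary~\ref{cor:exponent} shows that the error does not decay like a power of $n$, but leaves open whether it tends to zero. For $\gamma < \gamma_2$ we have given only an upper bound. Finally, we have shown that above $\gamma_c$ a positive fraction of the mass condenses. We expect, but have not proved, that almost all of it does.

\end{document}
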